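\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{prob}{Problem}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{Sparse Hamiltonian learning through Bell sampling alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sinha and Tong that an $M$-sparse Hamiltonian can be learned to $\ell^\infty$ error $\epsilon$ from forward evolution of total duration $\Ot(M/\epsilon)$. The algorithm is a single loop: it reads the magnitudes of the remaining errors from a histogram of Bell samples, adds them to the estimate in even rounds, and subtracts them in odd rounds. No sign or phase is ever measured. The proof uses only Taylor's formula, the Cauchy--Schwarz inequality and the Chernoff bound, and gives worst-case evolution time $\Oh(M\log(M/\delta)/\epsilon)$ for failure probability $\delta$. Their sparsity testing theorem follows by the same method.
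\end{abstract}

\section{Introduction}

To calibrate a quantum device, one often has to infer its Hamiltonian $H$ from experiments in which the evolution $e^{-iHt}$ is interleaved with known operations. The usual measure of cost is the total time spent evolving under $H$. The best possible dependence of this time on the precision $\epsilon$ is $1/\epsilon$, the Heisenberg limit.

Huang, Tong, Fang and Su \cite{HTFS} reached this limit for low-intersection Hamiltonians with known terms, and later algorithms handle local Hamiltonians with unknown terms \cite{BLMT,MFPT,ShinTong}. Suppose instead that $H$ is known only to be $M$-sparse, that is, a combination of at most $M$ Pauli operators of arbitrary weight. Zhao \cite{Zhao} obtained total time $\Ot(M/\epsilon)$ using backward as well as forward evolution, and Hu et al.\ \cite{Hu} obtained $\Ot(M^2/\epsilon)$ using forward evolution only. The main theorem of Sinha and Tong \cite[Theorem 4]{ST} is that forward evolution for an expected time $\Ot(M/\epsilon)$ suffices.

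The existing proofs combine several subroutines. Sinha and Tong analyze the algorithm of \cite{Hu}, which finds candidate terms by Bell sampling, isolates each candidate by Hamiltonian reshaping, and measures its coefficient by robust frequency estimation. They add a bound on the number of candidates. Abbas et al.\ \cite{Abbas} proved the theorem independently. They isolate an unknown term by a Valiant--Vazirani argument and Trotterization, identify it by Bell sampling at a random time, and then run a separate Heisenberg-limited estimator for each coefficient. Closest in outline to our argument is the algorithm of Shin, Lee and Oh \cite{SLO}, designed for a more restrictive access model. It halves the error in each round by sparse pure-state tomography of a Choi state, followed by truncation.

All of these algorithms supplement Bell sampling with other measurements, since short-time Bell statistics reveal the magnitudes of the coefficients and not their signs. The same is true of the earlier protocol of Yu et al.\ \cite{Yu}, which estimates magnitudes and signs in separate stages. In this work we show that magnitudes are enough. Let $\hat\mu$ be a guess for a real number $\mu$. Adding $|\mu-\hat\mu|$ to the guess makes it an overestimate, whatever the sign of the error was. Subtracting the magnitude of the new error then gives $\mu$ exactly. When the magnitudes are only approximate, alternating the two steps halves the error bound at every step, for all coefficients at once.

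The resulting proof of Theorem~\ref{thm:learn} consists of two short lemmas and one induction. It needs no support-finding stage, reshaping, isolation, phase estimation, tomography or Trotter theorem. The time bound holds on every run and has no factor $\log(1/\epsilon)$. Like \cite{ST}, we use $n$ ancilla qubits and $\Ot(M^2)$ experiments. The algorithm of \cite{Abbas} remains better in these two respects, and it also tolerates preparation and measurement errors.

The alternating update is the one ingredient that we have not found in earlier work. Cancelling the current estimate and doubling the evolution time is a standard scheme \cite{DOS,BLMT,Zhao,Hu}, and Bakshi et al.\ \cite{BLMT} showed that it can be run with a time step independent of $\epsilon$. Estimating amplitudes by square roots of frequencies is analyzed in \cite[Section 4.1]{vACGN}, and Lemma~\ref{lem:hist} is a dimension-free form of that estimate. Shrinking an estimate by its error bar is soft thresholding \cite{Donoho}.

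Following the classical reduction from testing to learning \cite{GGR}, Sinha and Tong also test whether a Hamiltonian of norm at most $L$ is $M$-sparse, with time bound $\Ot(LM^{1.5}/\epsilon+LM/\epsilon^2)$ \cite[Theorem 5]{ST}. In Theorem~\ref{thm:test} we use their reduction to obtain $\Ot(M^{1.5}/\epsilon+L/\epsilon^2)$, which implies their bound for $L\ge1$. Appendix~\ref{app:small} covers $L<1$ by proving the bound $\Ot(LM/\epsilon^2)$. That bound is already known, even for tolerant testing, from the block-encoding method of Kale and Kallaugher \cite{KK}.

\paragraph{Notations.}
The $n$-qubit Pauli operators are $\sigma_x$ for $x\in\{0,1\}^{2n}$, with $\sigma_0=I$. Every operator has an expansion $A=\sum_xA_x\sigma_x$, where $A_x=2^{-n}\Tr[\sigma_xA]$. Hamiltonians are Hermitian and traceless. We write $\|A\|$ for the spectral norm and
\[
\|A\|_F=\sqrt{2^{-n}\Tr[A^\dagger A]}=\sqrt{\textstyle\sum_x|A_x|^2}
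\]
for the normalized Frobenius norm. Multiplication by a unitary preserves $\|\cdot\|_F$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|(AB)_x|\le\|A\|_F\|B\|_F .
\end{equation}
The notation $\Ot$ hides logarithmic factors. The access model is that of \cite{ST}. An algorithm may apply $e^{-iHt}$ for $t\ge0$ at cost $t$, and may freely apply known operations, including $e^{iKt}$ for a known Hamiltonian $K$. Backward and controlled evolution under $H$ are not available.

\section{Bell Sampling Bounds}

We start from two standard facts.

\begin{fact}[Bell sampling \cite{MO}]\label{fact:bell}
With one application of a unitary $V$, one can draw a label $x$ with probability $|V_x|^2$.
\end{fact}

\begin{proof}
Let $|\Phi\rangle$ consist of $n$ EPR pairs. Up to phases, the states $(\sigma_x\otimes I)|\Phi\rangle$ are the products of Bell states, so they form an orthonormal basis. Measure $(V\otimes I)|\Phi\rangle=\sum_xV_x(\sigma_x\otimes I)|\Phi\rangle$ in this basis.
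\end{proof}

\begin{fact}[Chernoff bound]\label{fact:chernoff}
Let $f$ be the fraction of $N$ independent trials in which an event of probability $p$ occurs. Then $\Pr[\,|\sqrt f-\sqrt p|\ge u\,]\le2e^{-Nu^2}$ for every $u>0$.
\end{fact}

\begin{proof}
The usual form \cite[Theorem 1]{Hoeffding} bounds $\Pr[f\ge q]$ for $q\ge p$, and $\Pr[f\le q]$ for $q\le p$, by $\exp(-N\sum_iq_i\ln(q_i/p_i))$. Here $(p_i)=(p,1-p)$ and $(q_i)=(q,1-q)$. Since $\ln z\ge2(1-z^{-1/2})$,
\[
\sum_iq_i\ln\frac{q_i}{p_i}\ge2-2\sum_i\sqrt{p_iq_i}=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\ge(\sqrt q-\sqrt p)^2 .
\]
Take $\sqrt q=\sqrt p\pm u$. If this number lies outside $[0,1]$, the corresponding tail is empty.
\end{proof}

The first lemma says that when a guess $K$ is used to cancel $H$, the Bell amplitudes are nearly proportional to the coefficients of $H-K$.

\begin{lem}[Amplitudes]\label{lem:amp}
Let $H,K$ be Hamiltonians and $R=H-K$. For $\tau>0$ and an integer $r\ge1$, put $t=r\tau$ and $V=(e^{iK\tau}e^{-iH\tau})^r$. Then for every $x\ne0$,
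\[
|V_x+itR_x|\le\tfrac12t^2\|R\|_F^2+t\tau\|H\|_F\|R\|_F .
\]
\end{lem}

\begin{proof}
The derivatives of $W(u)=e^{iKu}e^{-iHu}$ are
\begin{equation}\label{eq:der}
W'(u)=-ie^{iKu}Re^{-iHu},\qquad W''(u)=e^{iKu}(KR-RH)e^{-iHu}.
\end{equation}
Let $D=W(\tau)-I$. The first formula gives $\|D\|_F\le\tau\|R\|_F$. The second, with \eqref{eq:cs}, gives $|W''(u)_x|\le(\|K\|_F+\|H\|_F)\|R\|_F$. As $\|K\|_F\le\|R\|_F+\|H\|_F$, Taylor's formula yields
\begin{equation}\label{eq:step}
|D_x+i\tau R_x|\le\tfrac12\tau^2\|R\|_F^2+\tau^2\|H\|_F\|R\|_F .
\end{equation}
Summing a geometric series twice gives $V-I-rD=\sum_{0\le l<k<r}W(\tau)^lD^2$. Hence $|V_x-rD_x|\le\binom r2\tau^2\|R\|_F^2$ by \eqref{eq:cs}. Adding $r$ times \eqref{eq:step} proves the lemma.
\end{proof}

The second lemma says that one histogram estimates the magnitudes of all the amplitudes, however many labels there are.

\begin{lem}[Histograms]\label{lem:hist}
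Let $s,\delta\in(0,1)$, and let $f_x$ be the relative frequency of $x$ among
\[
N(s,\delta)=\left\lceil\frac4{s^2}\ln\frac{18}{s^2\delta}\right\rceil
\]
independent samples from a distribution $(p_x)$ on a finite set. With probability at least $1-\delta$, we have $|\sqrt{f_x}-\sqrt{p_x}|\le s$ for all $x$.
\end{lem}

\begin{proof}
Put each label in its own group. As long as two groups each have probability at most $s^2/8$, merge them. This leaves at most $8/s^2+1\le9/s^2$ groups, and any group with more than one label has probability at most $s^2/4$. By Fact~\ref{fact:chernoff} and a union bound, with probability at least $1-\delta$ the frequency and probability of every group $G$ satisfy $|\sqrt{f_G}-\sqrt{p_G}|\le s/2$. This settles the labels that are alone in their group. For any other label, both $\sqrt{p_x}$ and $\sqrt{f_x}$ lie in $[0,s]$.
\end{proof}

\section{Sparse Hamiltonian Learning}

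\begin{prob}[Sparse Hamiltonian Learning]\label{prob:learn}
Let $H=\sum_{x\ne0}\mu_x\sigma_x$ have at most $M$ nonzero coefficients, in unknown positions, with all $|\mu_x|\le1$. Find an $M$-sparse $\hat H=\sum_{x\ne0}\hat\mu_x\sigma_x$ such that $\max_x|\mu_x-\hat\mu_x|\le\epsilon$.
\end{prob}

\begin{thm}\label{thm:learn}
For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm~\ref{alg:learn} solves Problem~\ref{prob:learn} with probability at least $1-\delta$, with the support of $\hat H$ contained in that of $H$. On every run, its total evolution time is
\[
T=\Oh\left(\frac{M\log(M/\delta)}{\epsilon}\right).
\]
\end{thm}

In each round, the number $a_x$ below is a slight underestimate of $|\mu_x-\hat\mu_x|$. It is zero for every label that was not observed, so only observed labels need to be stored.

\begin{algorithm}[H]
\caption{Learning by Alternating Updates}\label{alg:learn}
\begin{algorithmic}[1]
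\REQUIRE Forward evolution under $H$; parameters $M,\epsilon,\delta$
\STATE Set $\tau\leftarrow1/(100M)$, $J\leftarrow\lceil\log_2(4/\epsilon)\rceil$ and $\hat H\leftarrow0$
\FOR{$j=0,\dots,J-1$}
\STATE Draw $N_j=N(\tau/8,\,2^{j-J}\delta)$ Bell samples of $(e^{i\hat H\tau}e^{-iH\tau})^{2^j}$, with relative frequencies $f_x$
\STATE Set $\hat H\leftarrow\hat H+(-1)^j\sum_{x\ne0}a_x\sigma_x$, where $a_x=2^{-j}\max\{0,\ \sqrt{f_x}/\tau-1/4\}$
\ENDFOR
\RETURN $\hat H$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Conditioned on the earlier rounds, the conclusion of Lemma~\ref{lem:hist} fails in round $j$ with probability at most $2^{j-J}\delta$. These probabilities sum to less than $\delta$, so assume that it never fails. We show by induction that after $j$ rounds, with $\eta=2^{-j}$, the residual $R=H-\hat H$ satisfies
\begin{equation}\label{eq:inv}
R_x=0\ \text{ whenever }\mu_x=0,\qquad\text{and}\qquad-\eta\le(-1)^jR_x\le4\eta\ \text{ for all }x.
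\end{equation}
For $j=0$ this holds because $R=H$.

Assume \eqref{eq:inv} for some $j<J$. Then $\|R\|_F\le4\eta\sqrt M$, while $\|H\|_F\le\sqrt M$. Round $j$ has $t=\tau/\eta$, so the error in Lemma~\ref{lem:amp} is at most $8M\tau^2+4M\tau^2\le\tau/8$. The error in Lemma~\ref{lem:hist} is also at most $\tau/8$. Thus $\sqrt{f_x}$ is within $\tau/4$ of $\tau|R_x|/\eta$ for every $x\ne0$, and so
\[
\max\{0,\ |R_x|-\eta/2\}\le a_x\le|R_x| .
\]
In particular, a zero coefficient of $R$ stays zero. Now write $y=(-1)^jR_x$. After the update, the new value of $(-1)^{j+1}R_x$ is $a_x-y$, and
\[
-\eta/2\ \le\ |y|-y-\eta/2\ \le\ a_x-y\ \le\ |y|-y\ \le\ 2\eta ,
\]
where the last step uses $y\ge-\eta$. This is \eqref{eq:inv} for $j+1$.

For $j=J$, \eqref{eq:inv} says that $\hat H$ is supported within the support of $H$ and has error at most $4\cdot2^{-J}\le\epsilon$. Finally, since $2^J<8/\epsilon$,
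\[
T=\sum_{j<J}N_j2^j\tau=\Oh\Big(M\sum_{j<J}2^j\big(\log(M/\delta)+J-j\big)\Big)=\Oh\left(\frac{M\log(M/\delta)}{\epsilon}\right).\qedhere
\]
\end{proof}

\section{Sparsity Testing}

\begin{prob}[Intolerant Sparsity Testing]\label{prob:test}
Let $\|H\|\le L$. Decide whether $H$ is $M$-sparse or satisfies $\|H-K\|_F\ge\epsilon$ for every $M$-sparse Hamiltonian $K$, given that one of the two holds.
\end{prob}

As in \cite{ST}, we learn a sparse hypothesis and then test whether the residual is small. A single step $e^{iK\tau}e^{-iH\tau}$ per sample is enough for this test.

\begin{lem}[Emptiness of the Residual]\label{lem:empty}
Let $K$ be a known Hamiltonian with $\|H\|+\|K\|\le\Lambda$, and let $0<\epsilon\le\Lambda$ and $\delta\in(0,1/2]$. The cases $\|H-K\|_F\le\epsilon/4$ and $\|H-K\|_F\ge\epsilon$ can be distinguished with probability at least $1-\delta$ in total evolution time $\Oh(\Lambda\log(1/\delta)/\epsilon^2)$.
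\end{lem}

\begin{proof}
Let $R=H-K$ and $\tau=1/\Lambda$. By \eqref{eq:der}, we have $\|W(\tau)-I\|_F\le\tau\|R\|_F$ and
\[
\|W(\tau)-I+i\tau R\|_F\le\tfrac12\tau^2\|KR-RH\|_F\le\tfrac12\tau\|R\|_F .
\]
Since $R$ is traceless, the probability $p=\sum_{x\ne0}|W(\tau)_x|^2$ of a non-identity Bell sample satisfies $\frac12\tau\|R\|_F\le\sqrt p\le\tau\|R\|_F$. So $\sqrt p\le\tau\epsilon/4$ in the first case and $\sqrt p\ge\tau\epsilon/2$ in the second. Draw $\lceil64(\tau\epsilon)^{-2}\ln(2/\delta)\rceil$ samples, each costing time $\tau$, and compare the square root of the non-identity fraction with $3\tau\epsilon/8$. By Fact~\ref{fact:chernoff}, the answer is wrong with probability at most $\delta$.
\end{proof}

\begin{thm}\label{thm:test}
For $\delta\in(0,1/2]$, Problem~\ref{prob:test} can be solved with probability at least $1-\delta$ in total evolution time
\[
T=\Oh\left(\frac{M^{1.5}\log(M/\delta)}{\epsilon}+\frac{L\log(1/\delta)}{\epsilon^2}\right).
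\]
\end{thm}

\begin{proof}
First let $L=1$, so that all $|\mu_x|\le1$. We may assume $\epsilon\le1$, since otherwise the far case cannot occur. Run Algorithm~\ref{alg:test}. If $H$ is $M$-sparse, then with probability at least $1-\delta/2$ both $K$ and $H-K$ are $M$-sparse, and the coefficients of $H-K$ have magnitude at most $\epsilon/(4\sqrt M)$. Then $\|K\|\le1+\sqrt M\epsilon$ and $\|H-K\|_F\le\epsilon/4$. If $H$ is far from sparse, every $K$ that passes step 2 has $\|H-K\|_F\ge\epsilon$. Lemma~\ref{lem:empty} therefore gives correctness. The time of step 1 does not depend on $H$, and adding that of step 3 gives the stated bound.

For general $L$, test $H/L$ with threshold $\epsilon/L$. Evolving under $H/L$ for time $T$ costs time $T/L$ under $H$.
\end{proof}

\begin{algorithm}[H]
\caption{Sparsity Testing}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Forward evolution under $H$ with $\|H\|\le1$; parameters $M,\epsilon,\delta$
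\STATE Let $K$ be the output of Algorithm~\ref{alg:learn} with accuracy $\epsilon/(4\sqrt M)$ and failure probability $\delta/2$
\STATE Reject if $K$ is not $M$-sparse or $\|K\|>1+\sqrt M\epsilon$
\STATE Run the test of Lemma~\ref{lem:empty} with $\Lambda=2+\sqrt M\epsilon$ and failure probability $\delta/2$
\STATE Accept if it reports a small residual, and reject otherwise
\end{algorithmic}
\end{algorithm}

Computing $\|K\|$ may be classically expensive. One can instead require $\sum_x|K_x|\le2\sqrt M$, which a correctly learned $K$ satisfies by Cauchy--Schwarz, and take $\Lambda=1+2\sqrt M$. The classical processing is then polynomial, and the second term of Theorem~\ref{thm:test} grows by a factor $\sqrt M$, which is still within the corresponding term of \cite{ST}.

\begin{thebibliography}{99}

\bibitem{HTFS}
H.-Y. Huang, Y. Tong, D. Fang, and Y. Su.
Learning many-body Hamiltonians with Heisenberg-limited scaling.
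\emph{Physical Review Letters}, 130:200403, 2023.

\bibitem{BLMT}
A. Bakshi, A. Liu, A. Moitra, and E. Tang.
Structure learning of Hamiltonians from real-time evolution.
arXiv:2405.00082, 2024.

\bibitem{MFPT}
M. Ma, S. T. Flammia, J. Preskill, and Y. Tong.
Learning $k$-body Hamiltonians via compressed sensing.
arXiv:2410.18928, 2024.

\bibitem{ShinTong}
M. Shin and Y. Tong.
Hamiltonian learning and certification via eigenphase engineering.
arXiv:2609.26596, 2026.

\bibitem{Zhao}
A. Zhao.
Learning the structure of any Hamiltonian from minimal assumptions.
In \emph{Proceedings of STOC}, pages 1201--1211, 2025.

\bibitem{Hu}
H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, and S. F. Yelin.
Ansatz-free Hamiltonian learning with Heisenberg-limited scaling.
arXiv:2502.11900, 2025.

\bibitem{ST}
S. D. Sinha and Y. Tong.
Improved Hamiltonian learning and sparsity testing through Bell sampling.
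arXiv:2509.07937, 2025.

\bibitem{Abbas}
A. Abbas, N. Cerrato, F. Escudero Guti\'errez, D. Grinko, F. A. Mele, and P. Sinha.
Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances.
arXiv:2509.09813, 2025.

\bibitem{SLO}
M. Shin, J. Lee, and C. Oh.
Heisenberg-limited Hamiltonian learning without short-time control.
arXiv:2604.27838, 2026.

\bibitem{Yu}
W. Yu, J. Sun, Z. Han, and X. Yuan.
Robust and efficient Hamiltonian learning.
\emph{Quantum}, 7:1045, 2023.

\bibitem{DOS}
A. Dutkiewicz, T. E. O'Brien, and T. Schuster.
The advantage of quantum control in many-body Hamiltonian learning.
arXiv:2304.07172, 2023.

\bibitem{vACGN}
J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini.
Quantum tomography using state-preparation unitaries.
arXiv:2207.08800, 2022.

\bibitem{Donoho}
D. L. Donoho.
De-noising by soft-thresholding.
\emph{IEEE Transactions on Information Theory}, 41(3):613--627, 1995.

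\bibitem{GGR}
O. Goldreich, S. Goldwasser, and D. Ron.
Property testing and its connection to learning and approximation.
\emph{Journal of the ACM}, 45(4):653--750, 1998.

\bibitem{KK}
A. Kale and J. Kallaugher.
Hamiltonian property testing via block encoding.
arXiv:2611.41431, 2026.

\bibitem{MO}
A. Montanaro and T. J. Osborne.
Quantum boolean functions.
arXiv:0810.2435, 2008.

\bibitem{Hoeffding}
W. Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\appendix

\section{Sparsity Testing for Small Norm Bounds}\label{app:small}

This appendix is needed only to recover the testing bound of \cite{ST} when $L<1$. We add and then subtract magnitudes as before, now measuring the error in the Frobenius norm. We make no claim about classical running time here.

\begin{thm}
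Problem~\ref{prob:test} can be solved with probability at least $1-\delta$ in total evolution time $\Ot(LM/\epsilon^2)$.
\end{thm}

\begin{proof}
By rescaling, assume $L=1$ and $\epsilon\le1$. Let $\mathcal C$ be the compact set of $M$-sparse Hamiltonians of spectral norm at most $1$. By Lemma~\ref{lem:empty} with $\Lambda=2$, it suffices to output some $K\in\mathcal C$ that, with probability at least $1-\delta/2$, satisfies $\|H-K\|_F\le\epsilon/4$ if $H\in\mathcal C$. The sample counts below do not depend on $H$, so assume $H\in\mathcal C$. We divide the failure probability equally among the $\Oh(\log(4/\epsilon))$ uses of Lemma~\ref{lem:hist}.

\emph{Estimating magnitudes.} Let $0<\rho\le1$, and let $K$ be any known Hamiltonian such that $R=H-K$ is $k$-sparse and
\begin{equation}\label{eq:cond}
2\|R\|_F+\|R^2\|_F\le24\rho .
\end{equation}
We claim that time $\Ot(k/\rho^2)$ suffices to find a $k$-sparse vector $a$ within $\ell^2$ distance $\rho/12$ of $w=(|R_x|)_{x\ne0}$. Take $\tau=10^{-3}$. Since $KR-RH=HR-RH-R^2$, equations \eqref{eq:der} and \eqref{eq:cond} give $\|W(\tau)-I+i\tau R\|_F\le12\tau^2\rho$. Apply Lemma~\ref{lem:hist} to Bell samples of $W(\tau)$ with $s=\tau\rho/(100\sqrt k)$, and let $a$ keep the $k$ largest entries of $v=(\sqrt{f_x}/\tau)_{x\ne0}$. Let $S$ be the union of the supports of $a$ and $w$, so $|S|\le2k$. As $a$ is a nearest $k$-sparse vector to the restriction $v|_S$,
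\[
\|a-w\|_{\ell^2}\le2\,\|v|_S-w\|_{\ell^2}\le2\big(12\tau\rho+\sqrt2\,\rho/100\big)<\rho/12 .
\]

\emph{Halving the error.} Suppose $K\in\mathcal C$ and $R=H-K$ has $\|R\|_F\le\rho\le1$. Then $R$ is $2M$-sparse and $\|R\|\le2$, so \eqref{eq:cond} holds. We obtain an estimate $a$ of $(|R_x|)$, with $\|a\|_{\ell^2}\le2\rho$. Choose signs $\xi_x=\pm1$ such that $A=\sum_x\xi_xa_x\sigma_x$ satisfies $\|A^2\|_F^2=2^{-n}\Tr[A^4]\le3\|a\|_{\ell^2}^4$. Such signs exist, because on averaging over uniform signs only the terms whose four indices pair up survive.

The residual $R'=R-A$ of $K+A$ is $4M$-sparse and has $\|R'\|_F\le3\rho$. Moreover,
\[
\|R'^2\|_F\le\|R^2\|_F+2\|R\|\,\|A\|_F+\|A^2\|_F\le2\rho+8\rho+8\rho .
\]
So \eqref{eq:cond} holds for $R'$, and we obtain an estimate $b$ of $(|R'_x|)$. Put $B=\sum_x\xi_xb_x\sigma_x$. The number $y=\xi_xR'_x$ is at most $|R_x|-a_x$, and therefore
\[
|R'_x+B_x|=|y+b_x|\le(y+|y|)+\big|b_x-|y|\big|\le2\big||R_x|-a_x\big|+\big|b_x-|R'_x|\big| .
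\]
Hence $\|H-(K+A-B)\|_F\le\rho/4$, and a point of $\mathcal C$ nearest to $K+A-B$ is within $\rho/2$ of $H$.

Start from $K=0$ and $\rho=1$, and repeat until $\rho\le\epsilon/4$. The costs $\Ot(M/\rho^2)$ sum to $\Ot(M/\epsilon^2)$, which becomes $\Ot(LM/\epsilon^2)$ when the rescaling is undone.
\end{proof}

\end{document}
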